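# FAST PROJECTION OF SPARSE NONNEGATIVE COMBINATIONS BEYOND THE SQUARE ROOT BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Systems of $N$ vectors of $R^d$ are studied in which every set of at most $k$ vectors spans a face with a normal in the cone of its vertices, with a fixed margin $\eta$. A nonnegative combination of $k$ such vectors is projected onto their polytope, and recovered by the nonnegative Lasso homotopy, in at most $k$ steps. Coherence conditions guarantee this only for $k=O(\sqrt d)$. For $N$ polynomial in $d$ and at least $(2+\varepsilon)d/\eta$, the largest possible $k$ is determined up to constants: it is $d^{2/3}$ up to $N=d^{4/3}$, then $d^2/N$ up to $N=d^{3/2}$, and $\sqrt d$ afterwards. Every exponent below 1 is attained with some fixed ratio $N/d>1$. The constructions are probabilistic.*

**Keywords:** Projection; polytopes; homotopy; sparse recovery.

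**Résumé.** — *On étudie les systèmes de $N$ vecteurs de $R^d$ dont toute partie d'au plus $k$ éléments engendre une face ayant une normale dans le cône de ses sommets, avec une marge fixée $\eta$. Pour $N$ polynomial en $d$ et au moins égal à $(2+\varepsilon)d/\eta$, on détermine l'ordre maximal de $k$, qui peut atteindre $d^{2/3}$.*

**Mots clés :** Projection; polytopes; homotopie; parcimonie.

## 1. INTRODUCTION

D'Alessandro and Dalla Mora [1] project a point onto a polytope by subtracting normals, and each step but the last discards a vertex for good. Their polytopes are symmetric, have $2d$ vertices in $R^d$, and each face has a normal in the cone of its vertices. They suggest that the technique should reach a larger class. The condition on normals also appears as perfect centering [2], as the positive cone condition [3], and as a criterion for monotone regularization paths [4].

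Here symmetry is dropped and there are $N>d$ vertices. The condition is imposed on every set of at most $k$ vertices, so that every nonnegative combination of $k$ vertices is handled in $k$ steps. The question is how large $k$ can be. It is the question of the $k$-step solution property of Donoho and Tsaig [5], for nonnegative signals.

The guarantees of [5], [6], [7] require $k=O(1/\mu)$, where $\mu$ is the largest absolute cosine between two vectors. By Welch's bound [8] they stop at $k=O(\sqrt d)$ once $N\ge(1+\varepsilon)d$. The greedy guarantee for nonnegative signals in [9] also rests on a coherence. Larger $k$ is known for one fixed support and a random matrix [10], or when no bound on the number of steps is asked [11]. No earlier result known to us passes $\sqrt d$ for all supports at once.

It is shown below that this barrier can be passed. For a fixed margin $\eta$ and $(2+\varepsilon)d/\eta\le N\le d^C$, Theorem 8 gives the exact order of the largest $k$. It is $d^{2/3}$ for $N\le d^{4/3}$, and it exceeds $\sqrt d$ by an unbounded factor precisely when $N=o(d^{3/2})$. Theorem 6 gives the exponent $3/4$ for every fixed ratio $N/d<2$, and exponents tending to 1 as the ratio tends to 1.

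Several ingredients are borrowed.

- Codes with correlations much smaller on one side than on the other go back to Sidel'nikov [12]. The moment bounds for them are Levenshtein's [13].
- The bound $(2+o(1))d$ for spherical codes with cosines at most $o(d^{-2/3})$, which (8) below resembles, is recalled from work of I. Balla. That reference has not been checked.
- Second eigenvalues of high multiplicity, and deletion of vertices to lower local spectral radii, are used for equiangular lines in [14].
- The encoding of a set by a short sample follows Kleitman and Winston [15] and Maurey's empirical method.

The main new step is Theorem 4, which turns one-sided codes into polytopes of the required kind.

## 2. NORMALS AND POLYTOPES

The inner product of $R^d$ is $(\cdot,\cdot)$. For a symmetric matrix $W$, the principal submatrix on a set $S$ is $W_S$ and its spectral norm is $\|W_S\|$. If $W$ has nonnegative entries, this norm is an eigenvalue with a nonnegative eigenvector, and it is monotone in the entries. The matrix of ones is $J$.

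Let $a_1,\dots,a_N\in R^d$, and let $P$ be the convex hull of these vectors and the origin. Let $1\le k\le N$ and $0<\eta<1$. The system is said to be of *class* $\mathcal P(k,\eta)$ if, for each nonempty $S$ with $|S|\le k$, some $h_S$ in the span of $\{a_i:i\in S\}$ satisfies

$$(a_i,h_S)=1\quad(i\in S),\qquad (a_j,h_S)\le 1-\eta\quad(j\notin S).\tag{1}$$

Put $h_\emptyset=0$. By (1), the $a_i$ with $i\in S$ span a face of $P$ with normal $h_S$. In statistical terms, (1) is the strong irrepresentable condition [16] for all supports and positive signs. The property passes to subsystems with at least $k$ members.

The first theorem shows that these faces satisfy the condition of [1].

**THEOREM 1:** *In a system of class $\mathcal P(k,\eta)$, any $k$ vectors are linearly independent. Moreover, for $|S|\le k$,*

$$h_S=\sum_{l\in S}\lambda^S_la_l\qquad\text{with}\qquad\lambda_l^S\ge\eta/\|a_l\|^2 .$$

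*Proof:* Fix $l\in S$ and put $v=h_S-h_{S\setminus\{l\}}$. Then $(a_i,v)=0$ for $i\in S\setminus\{l\}$, while $g=(a_l,v)\ge\eta$. This gives independence.

Since $h_{S\setminus\{l\}}$ is orthogonal to $v$, one has $\|v\|^2=(h_S,v)=\lambda_l^Sg$. Hence $g^2\le\|a_l\|^2\lambda_l^Sg$, which is the required bound. $\triangleleft$

The method of [1] now applies to sparse points. Let $y=\sum_{i\in S}x_ia_i$ with $x_i>0$ and $1\le|S|\le k$. Start from $x(0)=x$. While the support of $x(\tau)$ is $T$, let its coordinates decrease with velocities $\lambda^T_i$. A coordinate that reaches zero stays there. Put

$$y(\tau)=\sum_i x_i(\tau)a_i,\qquad e(\tau)=y-y(\tau).$$

**THEOREM 2:** *For a system of class $\mathcal P(k,\eta)$, the curve $x(\tau)$ reaches zero after at most $|S|$ segments. The point $y(\tau)$ is the projection of $y$ onto $rP$, where $r=\sum_ix_i(\tau)$. Moreover*

$$(a_j,e(\tau))\le\tau\ \text{ for all } j,\ \text{ with equality if } x_j(\tau)>0;\qquad (a_j,e(\tau))\le(1-\eta)\tau\ \text{ if } j\notin S.\tag{2}$$

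*Proof:* The velocities are positive, so each segment ends with the loss of at least one index.

If $T(\sigma)$ is the support at time $\sigma$, then $e(\tau)=\int_0^\tau h_{T(\sigma)}\,d\sigma$. The supports decrease, so (2) follows from (1).

By (2), $(z,e(\tau))\le r\tau$ for all $z\in rP$, with equality at $z=y(\tau)$. This characterizes the projection. $\triangleleft$

To build examples only an upper bound on the inner products will be used. Suppose that the $a_i$ are unit vectors with $(a_i,a_j)\le\alpha$ for $i\ne j$, where $0<\alpha\le1/2$. Their Gram matrix is then

$$G=\alpha J+(1-\alpha)(I-W),\tag{3}$$

where $W$ is symmetric and nonnegative, with zero diagonal.

**THEOREM 3:** *Assume (3). Then*

(i) *$\|W_S\|\le1+2\alpha|S|$ for every $S$.*

(ii) *Let $0<\delta<1$. If $\|W_S\|\le1-\delta$ whenever $|S|\le k$, and $2\alpha k\le(1-\eta)\delta$, the system is of class $\mathcal P(k,\eta)$.*

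*Proof:* Let $x$ be a unit vector supported on $S$. From $x^TGx\ge0$ one gets $x^TWx\le1+\alpha|S|/(1-\alpha)$, which proves (i).

For (ii), put $\xi=(I-W_S)^{-1}\mathbf 1=\sum_{r\ge0}W_S^r\mathbf 1$. This vector is positive, and the sum $\sigma$ of its entries is at most $k/\delta$. Let $h=\sum_{i\in S}\xi_ia_i$. By (3),

$$(a_i,h)=\alpha\sigma+1-\alpha\quad(i\in S),\qquad(a_j,h)\le\alpha\sigma\quad(j\notin S).$$

The ratio of the second bound to the first value is at most $2\alpha k/\delta\le1-\eta$. Hence a positive multiple of $h$ satisfies (1). $\triangleleft$

For $|S|$ much smaller than $1/\alpha$, part (i) gives a bound slightly above 1, whereas part (ii) needs one below 1. The next section closes this gap by deleting vectors.

## 3. THINNING

For $s>0$ define $p=p(s)\in(0,1)$ and $\theta=\theta(s)\in(0,1)$ by

$$pe^s+(1-p)e^{-1}=1,\qquad\theta^{-2}=1+2^{-17}s .$$

Note that $p\to1$ as $s\to0$, and $\theta\to0$ as $s\to\infty$.

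**THEOREM 4:** *Fix $s>0$ and let $n$ be large enough in terms of $s$. Let $K\le n$ and $\lambda>0$. Let $W$ be a symmetric $n\times n$ matrix with entries in $[0,\lambda/\ln^4n]$, such that $\|W_S\|\le\lambda$ whenever $|S|\le K$. Then there is a set $V$ of at least $pn-\sqrt n$ indices such that*

$$\|W_S\|\le\theta\lambda\qquad\text{for all } S\subset V\text{ with }|S|\le2^{-15}\theta^2K .$$

*Proof:* The set $V$ is chosen at random. A bad set $S$ would be described by short samples, and $V$ is shown to be unbiased on every set so described.

By scaling, let $\lambda=1$. One may assume $K\ge2^{15}$, since otherwise there is nothing to prove. Put $w=\ln^{-4}n$ and $L=7\ln n$.

*Choice of $V$.* For a finite sequence $F$ of indices, repetitions allowed, define

$$C(F)=\Big\{v:\sum_{u\in F}W_{vu}\ge Lw\Big\}.$$

Put each index in $V$ independently with probability $p$. For a fixed set $C$, the definition of $p$ shows that $\exp(s|C\cap V|-|C\setminus V|)$ has mean 1. By Markov's inequality, the exponent exceeds $2m\ln n$ with probability at most $n^{-2m}$.

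There are $n^m$ sequences of length $m$, and the empty sequence has $C(F)=\emptyset$. So, with probability at least $1-1/(n-1)$,

$$s\,|C(F)\cap V|\le|C(F)\setminus V|+2|F|\ln n\qquad\text{for all }F.\tag{4}$$

By Chebyshev's inequality, $|V|\ge pn-\sqrt n$ with probability at least $3/4$. Fix a set $V$ with both properties.

Suppose that some $S\subset V$ with $|S|\le2^{-15}\theta^2K$ has $\mu=\|W_S\|>\theta$. Let $x$ be a nonnegative unit eigenvector of $W_S$ for $\mu$, extended by zero, and let $y=Wx$. Then $y_v=\mu x_v$ on $S$. Define the levels $t=2^jt_0\le1$, $j\ge0$, where

$$t_0=\frac{64}{\mu\sqrt K}.$$

There are at most $\ln n$ levels.

*Indices inside $S$.* For $v\in S$ put

$$z_v=\sum_{u:\,x_u\ge x_v}W_{vu}x_u,$$

so that $z_v\le\mu x_v$. Call $v$ *good* if $z_v\ge\mu x_v/4$, and let $g$ be the sum of $x_v^2$ over the good indices. By the symmetry of $W$,

$$\mu=x^TWx\le2\sum_{v\in S}x_vz_v\le2\mu g+\mu/2 .$$

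Hence $g\ge1/4$. The indices with $x_v<t_0$ contribute at most $|S|t_0^2\le1/8$ to $g$. Therefore, if $E_t$ is the set of good indices with $t\le x_v<2t$,

$$\sum_tt^2|E_t|\ge1/32 .\tag{5}$$

*Indices outside $S$.* Let $U$ be disjoint from $S$, with $|U|\le K/2$. Then $\|W_{S\cup U}\|\le1$, and so

$$\sum_{v\in U}y_v^2\le1-\mu^2 .$$

Put $U_t=\{v\notin S:y_v\ge\mu t/32\}$. On $U_{t_0}$ one has $y_v^2\ge4/K$. This set therefore cannot contain $\lfloor K/2\rfloor$ indices, and the last inequality applies to it. Summing a geometric series for each $v\in U_{t_0}$ gives

$$\sum_tt^2|U_t|\le\frac43\cdot\frac{2^{10}}{\mu^2}(1-\mu^2)\le2^{11}(\theta^{-2}-1)=\frac s{64}.\tag{6}$$

*The samples.* Fix a level $t$ and put $\gamma=8Lw/(\mu t)$. Form a random sequence $F$ in which each index $u$ with $x_u\ge t$ occurs a Poisson number of times, with mean $\gamma x_u$, independently. Put

$$X_v=w^{-1}\sum_{u\in F}W_{vu},$$

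so that $v\in C(F)$ means $X_v\ge L$. Let $m_v$ be the mean of $X_v$.

The jumps $W_{vu}/w$ lie in $[0,1]$. On that interval $2^z-1\le z$ and $2^{-z}-1\le-z/2$. Consequently

$$\mathbb E\,2^{X_v}\le e^{m_v},\qquad\mathbb E\,2^{-X_v}\le e^{-m_v/2}.$$

Two cases are needed.

(a) If $v\in E_t$, then $m_v\ge\gamma z_v/w\ge2L$. So $v\notin C(F)$ has probability at most $(2/e)^L\le n^{-2}$.

(b) If $y_v<\mu t/32$, then $m_v\le\gamma y_v/w\le L/4$. So $v\in C(F)$ has probability at most $2^{-L}e^{L/4}\le n^{-2}$.

The mean length of $F$ is $\gamma\sum_{x_u\ge t}x_u\le\gamma/t$. Thus $|F|\le2\gamma/t$ with probability at least $1/2$. Some outcome therefore satisfies

$$E_t\subset C(F)\subset\{v:y_v\ge\mu t/32\},\qquad|F|\le\frac{16Lw}{\mu t^2}.$$

Since $S\subset V$, this outcome has $E_t\subset C(F)\cap V$ and $C(F)\setminus V\subset U_t$. By (4),

$$s\,t^2|E_t|\le t^2|U_t|+32Lw\ln n/\mu .$$

Sum over the levels and use (5) and (6). The result is

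$$\frac s{32}\le\frac s{64}+\frac{224}{\theta\ln n},$$

which is false for large $n$. $\triangleleft$

## 4. OPTIMAL POLYTOPES

The first construction starts from a code of Kasami–Sidel'nikov type. The required character sums are computed in the proof.

**THEOREM 5:** *For each $\eta\in(0,1)$ there is $c\in(0,1)$ with the following property. If $4\le q\le Q$ are powers of two and $Q$ is large enough, there is a system of at least $cqQ^3$ unit vectors in dimension $(q-1)Q^2$, of class $\mathcal P(k,\eta)$ with $k\ge cqQ$.*

*Proof:* Let $\psi:\mathbb F_Q\to\{\pm1\}$ be a nontrivial additive character. Let $H$ be an additive subgroup of $\mathbb F_Q$ of order $q$. The subgroup

$$H^\perp=\{z:\psi(tz)=1\text{ for all }t\in H\}$$

has index $q$. Let $Z$ consist of representatives of $q/4$ distinct cosets of $H^\perp$.

For $x\in\mathbb F_{Q^2}$ write $\bar x=x^Q$, and consider the $\mathbb F_Q$-valued functions

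$$f(x)=ux\bar x+\bar vx+v\bar x+z,\qquad u\in\mathbb F_Q,\quad v\in\mathbb F_{Q^2},\quad z\in Z.$$

Their number is $n=qQ^3/4$. With $d=(q-1)Q^2$, associate to $f$ the unit vector

$$a_f=d^{-1/2}\big(\psi(tf(x))\big)_{t\in H\setminus\{0\},\ x\in\mathbb F_{Q^2}} .$$

For $f\ne f'$ let $(u,v,z)$ now denote the coefficients of $f+f'$. The number $d\,(a_f,a_{f'})$ is the sum of $\psi(t(f+f')(x))$ over $t$ and $x$. There are three cases.

(a) $u\neq0$. Then $(f+f')(x)=u\,x'\bar x'+z'$, with $x'=x+v/u$ and a constant $z'$. The norm $x'\bar x'$ takes the value 0 once, and every other value $Q+1$ times. So the sum over $x$ is $-Q\psi(tz')$. The total is $-(q-1)Q$ if $z'\in H^\perp$, and $Q$ otherwise.

(b) $u=0$ and $v\ne0$. The map $x\mapsto\bar vx+v\bar x$ is additive and onto $\mathbb F_Q$, so the total is 0.

(c) $u=v=0$. Then $z\notin H^\perp$, and the total is $-Q^2$.

Thus (3) holds with $\alpha=Q/d=1/((q-1)Q)$. Write $W=W'+W''$, where $W''$ collects the pairs of case (c).

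The entries of $W'$ are at most $qQ/(d-Q)\le2/Q$. The matrix $W''$ is block diagonal, with blocks of size $q/4$, and

$$\|W''\|=\Big(\frac q4-1\Big)\frac{Q+1}{(q-1)Q-1}\le\frac14 .$$

By Theorem 3 (i), $\|W'_S\|\le\|W_S\|\le3$ for $|S|\le1/\alpha$. Apply Theorem 4 to $W'$, with $\lambda=3$, $K=1/\alpha$, and $s$ chosen so that $\theta=1/6$. The condition on the entries holds for large $Q$, because $n\le Q^4$.

One obtains a set $V$ of at least $pn/2$ vectors in which $\|W_S\|\le1/2+1/4$ whenever $|S|\le2^{-15}\theta^2/\alpha$. Theorem 3 (ii), with $\delta=1/4$, applies to $V$ with

$$k=\big\lfloor\alpha^{-1}\min\{2^{-15}\theta^2,(1-\eta)/8\}\big\rfloor .\qquad\triangleleft$$

When $N/d$ is below 2, larger exponents are possible. In this case almost all the vectors must be kept, so Theorem 4 is used with a small $s$.

**THEOREM 6:** *Fix $\eta\in(0,1)$, an integer $m\ge1$, and a number $r$ with*

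$$1<r<r_m=1+\frac1{2\cdot m!-1}.$$

*There is $c>0$ such that, for all large $d$, there is a system of at least $rd$ unit vectors in $R^d$, of class $\mathcal P(k,\eta)$ with $k\ge c\,d^{\,1-1/(2m+2)}$.*

*Proof:* Let $q$ be a large prime. Consider the points of $\mathbb F_q^{m+1}$ and the $q^{m+1}$ affine lines with directions $(1,t,\dots,t^m)$, $t\in\mathbb F_q$. Their incidence graph is the Wenger graph. It is $q$-regular and has $n=2q^{m+1}$ vertices.

Its spectrum is known [17], and the part needed here is found as follows. Let $M$ be the point–line incidence matrix. The additive character indexed by $(b_0,\dots,b_m)$ is an eigenvector of $MM^T$. Its eigenvalue is $q$ times the number of roots of $\sum b_it^i$ in $\mathbb F_q$.

Hence the adjacency matrix $B$ has the simple top eigenvalue $q$. The next eigenvalue is $\omega=\sqrt{mq}$, with multiplicity $\nu=(q-1)\binom qm$.

Put $\beta=(q-\omega)/n$. The matrix $\omega I-B+\beta J$ is positive semidefinite, of rank

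$$d_q=n-\nu-1\sim n/r_m .$$

Divided by $\omega+\beta$, it is the Gram matrix of $n$ unit vectors in dimension $d_q$. It has the form (3), with

$$W=B/\omega,\qquad\frac1\alpha=1+\frac\omega\beta\sim n\sqrt{m/q}.$$

Choose $s$ so small that $pr_m>r$, and then $\delta>0$ so small that $(1+2\delta)\theta\le1-\delta$. By Theorem 3 (i), Theorem 4 applies for large $q$ with $\lambda=1+2\delta$ and $K=\delta/\alpha$. It leaves at least $pn-\sqrt n$ vectors.

By Theorem 3 (ii), these vectors are of class $\mathcal P(k,\eta)$ with

$$k=\big\lfloor\delta\alpha^{-1}\min\{2^{-15}\theta^2,(1-\eta)/2\}\big\rfloor .$$

This is of order $n^{1-1/(2m+2)}$. Given $d$, take the largest prime $q$ with $d_q\le d$. Then $d_q\sim d$ by the prime number theorem, and the proof is complete. $\triangleleft$

The first cases are the exponent $3/4$ for $r<2$, the exponent $5/6$ for $r<4/3$, and the exponent $7/8$ for $r<12/11$.

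The bounds in the opposite direction hold for vectors of arbitrary lengths.

**THEOREM 7:** *Every system of $N$ vectors in $R^d$ of class $\mathcal P(k,\eta)$ satisfies*

$$\frac1{d^2}\le\frac{24}{\eta^2kN}+\frac{12}{(\eta k)^4},\tag{7}$$

$$\frac1d\le\frac2{\eta N}+\frac9{(\eta k)^{3/2}} .\tag{8}$$

*Proof:* Number the vectors by nondecreasing length and put $\Lambda=1/\eta$. Let $\rho$ be the matrix of their cosines, with entrywise positive and negative parts $\rho^+$ and $\rho^-$.

Take any index $i$ and any set $T$ with $|T|\le k$. Let $S=\{l\in T:\rho_{il}>0\}$. Since $(a_i,h_S)\le1$, Theorem 1 gives

$$\sum_{l\in T}\rho^+_{il}\,\frac{\|a_i\|}{\|a_l\|}\le\Lambda .\tag{9}$$

Write $\langle\cdot\rangle$ for the mean over all $N^2$ entries, and take powers entrywise. Fix $i$ and consider the numbers $\rho^+_{il}$ with $l\le i$. By (9), the $k$ largest have sum at most $\Lambda$, and the others are at most $\Lambda/k$. Since all entries are at most 1,

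$$\langle(\rho^+)^j\rangle\le2\Lambda/N+(\Lambda/k)^j\qquad(j\ge1).\tag{10}$$

Entrywise powers of $\rho$ are positive semidefinite, so $\langle\rho^j\rangle\ge0$. For odd $j$ this gives $\langle|\rho|^j\rangle\le2\langle(\rho^+)^j\rangle$. As $k\le N$, it follows that

$$\langle|\rho|\rangle\le6\Lambda/k,\qquad\langle|\rho|^3\rangle\le4\Lambda/N+2(\Lambda/k)^3 .$$

The matrix $\rho$ has trace $N$ and rank at most $d$, so $\langle\rho^2\rangle\ge1/d$. Now (7) follows from the Cauchy–Schwarz inequality $\langle\rho^2\rangle^2\le\langle|\rho|\rangle\langle|\rho|^3\rangle$.

For (8), let $|T|=k$. By (9) and the Schur test with weights $1/\|a_l\|$, one has $\|\rho_T^+\|\le\Lambda$. Positive semidefiniteness gives $x^T\rho^-x\le x^T\rho^+x$ for all $x$, and hence $\|\rho^-_T\|\le\Lambda$. Thus $\|\rho_T\|\le2\Lambda$.

Since $\rho_T$ is positive semidefinite with unit diagonal,

$$\sum_{l\in T}\rho_{il}^2\le2\Lambda\qquad(i\in T).$$

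For each $i$, let $T$ consist of $k$ indices with the largest $|\rho_{il}|$, including $i$. The remaining entries of row $i$ have modulus at most $\sqrt{2\Lambda/k}$. Therefore

$$\frac1d\le\langle\rho^2\rangle\le\frac{2\Lambda}N+\sqrt{\frac{2\Lambda}k}\cdot\frac{6\Lambda}k ,$$

which proves (8). $\triangleleft$

Denote by $k_\eta(d,N)$ the largest $k$ for which some $N$ vectors of $R^d$ are of class $\mathcal P(k,\eta)$. The main result can now be stated.

**THEOREM 8:** *Fix $\eta\in(0,1)$, $\varepsilon>0$ and $C\ge2$. For large $d$ and $(2+\varepsilon)d/\eta\le N\le d^C$,*

$$k_\eta(d,N)\asymp\begin{cases}d^{2/3}&\text{if }N\le d^{4/3},\\ d^2/N&\text{if }d^{4/3}\le N\le d^{3/2},\\ d^{1/2}&\text{if }N\ge d^{3/2}.\end{cases}$$

*The implied constants depend only on $\eta$, $\varepsilon$ and $C$. The lower bounds are attained by unit vectors.*

*Proof:* Inequality (8) gives $k=O(d^{2/3})$, and (7) gives $k=O(\max\{d^{1/2},d^2/N\})$. Together they are the upper bound.

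For the lower bound, take $c$ from Theorem 5. Let $Q$ be the least power of two that is at least $\max\{d^{1/3},2N/(cd)\}$.

Suppose first that $Q^2\le d/4$, which implies $N\le d^{3/2}$. Let $q$ be the largest power of two not exceeding $d/Q^2$. Then $4\le q\le Q$ and $(q-1)Q^2\le d$. Theorem 5 provides at least $cqQ^3\ge cdQ/2\ge N$ vectors, with

$$k\ge cqQ\ge cd/(2Q).$$

This is of order $\min\{d^{2/3},d^2/N\}$, as required.

Suppose next that $Q^2>d/4$. For large $d$ this implies $N>cd^{3/2}/8$, so it suffices to reach order $\sqrt d$. For this the vectors of DeVore [18] are used.

Take a prime $q$ between $\sqrt d/2$ and $\sqrt d$, and put $\ell=\lceil2C\rceil+1$. Consider the normalized indicators of the graphs of the polynomials of degree at most $\ell$ over $\mathbb F_q$. They are $q^{\ell+1}\ge N$ unit vectors in dimension $q^2$, and the inner products of distinct ones lie in $[0,\ell/q]$.

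Thus (3) holds with $\alpha=\ell/q$, and the entries of $W$ are at most $2\alpha$. Theorem 3 (ii) applies with $\delta=1/2$ and $k=\lfloor(1-\eta)/(4\alpha)\rfloor$. $\triangleleft$

The constant 2 in the hypothesis cannot be replaced by a smaller one valid for all $\eta$. Indeed, Theorem 6 gives the exponent $3/4$ for every ratio below 2, with $\eta$ as close to 1 as desired.

The lack of symmetry is essential. Suppose that (1) is required for every choice of signs $\pm a_i$, as it would be for the ball of a norm. Then (9) and (10) hold with $|\rho|$ in place of $\rho^+$. Taking $j=2$ gives $k=O(\sqrt d)$ throughout the range of Theorem 8.

## 5. SPARSE RECOVERY

Let $A$ be the matrix with columns $a_i$. Given only the data $y$, the nonnegative Lasso is the problem

$$\text{minimize}\quad\tfrac12\|y-Az\|^2+\tau\sum_iz_i\quad\text{under the constraint } z\ge0 .\tag{11}$$

The homotopy method starts from $z=0$ and follows the solution as $\tau$ decreases to zero.

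**THEOREM 9:** *Let the columns of $A$ be unit vectors of class $\mathcal P(k,\eta)$. Let $y=Ax$, where $x\ge0$ has support $S$ and $1\le|S|\le k$. Then*

(i) *For each $\tau>0$ the unique solution of (11) is the point $x(\tau)$ of Theorem 2. The homotopy reaches $x$ after at most $|S|$ segments. It never selects an index outside $S$ and never removes an index.*

(ii) *If $y$ is replaced by $y+w$ with $\|w\|<\eta\tau$, the solution of (11) is still unique and supported in $S$.*

*Proof:* The first part of (2) is the optimality condition of (11). All solutions have the same residual, so by the second part of (2) they all vanish outside $S$. By Theorem 1 they coincide.

The indices with $(a_j,e(\tau))=\tau$ are exactly those in the support of $x(\sigma)$ for $\sigma$ slightly below $\tau$. So the homotopy reads its next direction from the current residual, and it traverses the curve of Theorem 2 backwards. This proves (i).

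For (ii), restrict (11) to vectors supported in $S$. By the optimality conditions, the residual of the restricted problem is the projection of the data onto the polyhedron $\{e:(a_i,e)\le\tau,\ i\in S\}$. Projection is nonexpansive, so the new residual $e'$ satisfies $\|e'-e(\tau)\|\le\|w\|$. For $j\notin S$, it follows that

$$(a_j,e')\le(1-\eta)\tau+\|w\|<\tau .$$

The restricted solution is thus optimal for the full problem, and it is unique as before. $\triangleleft$

In particular, by Theorem 8, $O(k^{3/2})$ measurements suffice for the $k$-step recovery of all nonnegative $k$-sparse signals of length $k^2$. Coherence bounds give no compression beyond a constant factor at this length. For a fixed margin, the order $k^{3/2}$ is optimal by (8).

Some limits of these results should be stated.

- The upper bounds are proved for a fixed margin. Whether a margin tending rapidly to zero allows a larger $k$ is not settled.
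- The exponents of Theorem 6 are not shown to be optimal.
- The subsets in Theorem 4 are random, and the constants are far too poor for numerical use.
- The bound on the number of steps concerns sparse nonnegative combinations, for the method of [1] and for the homotopy. Nothing is asserted for arbitrary points or for orthogonal matching pursuit.

#### REFERENCES

1. P. D'ALESSANDRO and M. DALLA MORA, *Fast Projection Method for a Special Class of Polytopes with Applications*, RAIRO Recherche opérationnelle, Vol. 22, 1988, pp. 347-361.
2. M. N. BROADIE, *A Theorem about Antiprisms*, Linear Algebra Appl., Vol. 66, 1985, pp. 99-111.
3. B. EFRON, T. HASTIE, I. JOHNSTONE and R. TIBSHIRANI, *Least Angle Regression*, Ann. Statist., Vol. 32, 2004, pp. 407-499.
4. A. GONZÁLEZ-SANZ, M. NUTZ and A. RIVEROS VALDEVENITO, *Monotonicity in Quadratically Regularized Linear Programs*, arXiv:2408.07871.
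5. D. L. DONOHO and Y. TSAIG, *Fast Solution of $\ell_1$-Norm Minimization Problems when the Solution May Be Sparse*, IEEE Trans. Inform. Theory, Vol. 54, 2008, pp. 4789-4812.
6. J.-J. FUCH­S, *On Sparse Representations in Arbitrary Redundant Bases*, IEEE Trans. Inform. Theory, Vol. 50, 2004, pp. 1341-1344.
7. J. A. TROPP, *Greed is Good: Algorithmic Results for Sparse Approximation*, IEEE Trans. Inform. Theory, Vol. 50, 2004, pp. 2231-2242.
8. L. R. WELCH, *Lower Bounds on the Maximum Cross Correlation of Signals*, IEEE Trans. Inform. Theory, Vol. 20, 1974, pp. 397-399.
9. A. M. BRUCKSTEIN, M. ELAD and M. ZIBULEVSKY, *On the Uniqueness of Nonnegative Sparse Solutions to Underdetermined Systems of Equations*, IEEE Trans. Inform. Theory, Vol. 54, 2008, pp. 4813-4820.
10. M. J. WAINWRIGHT, *Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso)*, IEEE Trans. Inform. Theory, Vol. 55, 2009, pp. 2183-2202.
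11. D. L. DONOHO and J. TANNER, *Sparse Nonnegative Solution of Underdetermined Linear Equations by Linear Programming*, Proc. Nat. Acad. Sci. USA, Vol. 102, 2005, pp. 9446-9451.
12. V. M. SIDEL'NIKOV, *On Mutual Correlation of Sequences*, Soviet Math. Dokl., Vol. 12, 1971, pp. 197-201.
13. V. I. LEVENSHTEIN, *Designs as Maximum Codes in Polynomial Metric Spaces*, Acta Appl. Math., Vol. 29, 1992, pp. 1-82.
14. Z. JIANG, J. TIDOR, Y. YAO, S. ZHANG and Y. ZHAO, *Equiangular Lines with a Fixed Angle*, Ann. of Math., Vol. 194, 2021, pp. 729-743.
15. D. J. KLEITMAN and K. J. WINSTON, *On the Number of Graphs without 4-Cycles*, Discrete Math., Vol. 41, 1982, pp. 167-172.
16. P. ZHAO and B. YU, *On Model Selection Consistency of Lasso*, J. Mach. Learn. Res., Vol. 7, 2006, pp. 2541-2563.
17. S. M. CIOABĂ, F. LAZEBNIK and W. LI, *On the Spectrum of Wenger Graphs*, J. Combin. Theory Ser. B, Vol. 107, 2014, pp. 132-139.
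18. R. A. DEVORE, *Deterministic Constructions of Compressed Sensing Matrices*, J. Complexity, Vol. 23, 2007, pp. 918-925.
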